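# Rent Recoverable Robust Shortest Paths with Few Scenarios: A Lower Bound under ETH and a Matching Algorithm for Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rent recoverable robust shortest path problem, a path is rented for a fraction $\alpha$ of its costs before these costs are known. Arcs added afterwards are inflated by a factor $1+\beta$.

We study a fixed number of explicitly given scenarios and identify an explicit constant $\rho(\alpha,\beta)>1$, for example $\rho(\frac12,0)=\frac87$. Under the Exponential Time Hypothesis (ETH), every approximation factor below $\rho$ is unattainable in polynomial time for some fixed number of scenarios. Conversely, every factor above $\rho$ is attainable for every fixed number of scenarios if the rented path may be a walk that pays for each traversal. For $\beta=0$ the same holds for simple paths.

With only two scenarios the problem is strongly NP-hard and, under ETH, has no polynomial approximation scheme.

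## 1. Introduction

The robust shortest path problem asks for an $(s,t)$-path whose maximal costs over a list of scenarios are minimal. Its complexity is governed by the length of this list. For a fixed number of scenarios it is NP-hard [15], but has a fully polynomial approximation scheme [2]. For an unbounded number there are superconstant lower bounds on the approximation factor [5, 10].

Recoverable robustness, due to Liebchen et al. [11], allows a solution to be repaired once the scenario is known. Puhl [13] proposed two such models for shortest paths. In the first, the repair may add at most $k$ arcs. With simple paths this model is strongly NP-hard already for $k=2$ [4], while interval costs on acyclic graphs can be handled in polynomial time [9]. We consider the second model, in which every repair is allowed but has a price.

**Rent-RRSP.** Throughout, we fix a rational *rental factor* $\alpha\in\,]0,1[$ and a rational *inflation factor* $\beta\ge0$. We write
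$$a=1-\alpha,\qquad b=1+\beta,\qquad \theta=b/a .$$

**Definition 1.1** (Rent-RRSP [13])**.** An instance consists of a directed graph $G=(V,A)$, nodes $s,t$, and a list $\mathcal S$ of scenarios with costs $c^S:A\to\mathbb Q_{\ge0}$. For an $(s,t)$-path $p$, the *implementation costs* $c_I^S(p)$ are the distance from $s$ to $t$ when arcs on $p$ have price $a\,c^S$ and all other arcs have price $b\,c^S$. We seek a path minimizing the *total costs*
$$c(p)=\max_{S\in\mathcal S}\big(\alpha\,c^S(p)+c_I^S(p)\big).$$

Paths in [13] need not be simple; see the proofs of Theorems 2.2 and 2.3 there. That paper does not specify how repeated arcs are treated. We allow $p$ to be any walk and let $c^S(p)$ charge every traversal. Our lower bounds do not depend on this convention. The matching upper bound does when $\beta>0$.

Puhl classifies the Rent-RRSP with a bounded number of scenarios as weakly NP-complete, by a reduction from 2-Partition, and excludes factors below 2 for an unbounded number. She also proves that renting a robust shortest path gives the factor $\min\{2+\beta,1/\alpha\}$. This is stated for $\Gamma$-scenarios, but with [2] it carries over to bounded lists, up to an $\varepsilon$. For bounded lists we know of no better algorithm and of no earlier result excluding an approximation scheme.

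**The Threshold.** For integers $h\ge0$ let
$$y_h=h+\frac{1-3^{-h}}2,\qquad \rho_h=1+\frac{(\alpha+\beta)(1-3^{-h})}{1+\alpha\theta y_h},\qquad \rho=\max_{h\ge1}\rho_h .$$
The maximum exists because $\rho_1>1$ and $\rho_h\to1$.

We show that under ETH no factor below $\rho$ can be achieved for all fixed numbers of scenarios (Theorem 2.5). For walks, we achieve $\rho+\varepsilon$ for every fixed number (Theorem 3.4). Since $\rho<\min\{1+\alpha+\beta,\frac{1+\alpha}{2\alpha}\}$, the factor from [13] can always be improved in this setting. For $\alpha=\frac12$ and $\beta=0$ it drops from $2$ to $\frac87$. For simple paths the two bounds match if $\beta=0$, and otherwise differ by the factor $\frac{1+\beta}{1+\alpha\beta}$ (Corollary 3.5).

We also prove strong NP-hardness for two scenarios (Theorem 2.6). So no pseudo-polynomial algorithm accompanies the weak hardness result of [13], unless $\mathbf P=\mathbf{NP}$.

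The source of the hardness is that a recovery may use the rented arcs out of order. It can then compare distant parts of the rented path, but only along order-preserving maps. The monotone expanders of Bourgain and Yehudayoff [3] make a constant number of such comparisons sufficient.

**Overview.** Section 2 contains the lower bounds. Section 3 proves a decomposition lemma for permutations and derives the algorithm from it.

## 2. Lower Bounds for the Rent-RRSP

**Ordered Test Systems.** ETH states that 3SAT instances of size $N$ cannot be decided in time $2^{o(N)}$. We use three known results.

* *Free games* [1, Theorem 6]. For some constant $\eta>0$, a 3SAT instance of size $N$ can be turned in time $2^{\tilde O(\sqrt N)}$ into an explicit two-player game with independent uniform questions and a Boolean acceptance predicate. Its value is 1 for a yes-instance and at most $1-\eta$ for a no-instance. By replicating questions, we may assume that both question sets are $[n]=\{1,\dots,n\}$ with $n$ large.
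* *Monotone expanders* [3]. There are constants $d$ and $\xi>0$ such that, for all large $n$, one can construct in polynomial time strictly increasing partial maps $\psi_1,\dots,\psi_d$ on $[n]$ with $|\bigcup_k\psi_k(B)|\ge(1+\xi)|B|$ whenever $|B|\le n/2$.
* *Parallel repetition* [14], [6, Corollary 1.2]. If a projection game has value at most $1-\varepsilon$, its $m$-fold repetition has value at most $(1-\varepsilon^2/16)^m$, regardless of the alphabet size.

The next lemma is an order-preserving version of expander replacement [12]. Whenever a label set constructed in this section is empty, the 3SAT instance is a no-instance and the reduction stops.

**Lemma 2.1.** *From the free game one can construct in polynomial time an ordered set $Z$ of variables, strictly increasing partial maps $\varphi_1,\dots,\varphi_{2d}$ on $Z$, and a constraint $(k,z)$ between $z$ and $\varphi_k(z)$ for each $z$ in the domain of $\varphi_k$. For a yes-instance all constraints can be satisfied. For a no-instance every labeling violates at least $\xi\eta|Z|$ of them.*

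*Proof.* Order $Z=[n]^2$ lexicographically. The labels of $(i,j)$ are the answer pairs accepted on the questions $(i,j)$. The maps $(i,j)\mapsto(i,\psi_k(j))$ and $(i,j)\mapsto(\psi_k(i),j)$ are strictly increasing. We delete their fixed points. The former require equal first answers and the latter equal second answers. A perfect strategy satisfies all constraints.

Given any labeling, choose a most frequent first answer in each row and a most frequent second answer in each column. Any other answer occupies a set $B$ of at most $n/2$ cells of its row or column. Hence at least $\xi|B|$ violated constraints of that row or column start in $B$. For a no-instance the chosen answers are rejected in at least $\eta n^2$ cells, and each of these cells lies in such a set $B$. □

**Definition 2.2** (Ordered Test System)**.** Let $U$ be a finite ordered set with a nonempty label set $\Sigma_u$ for each $u\in U$. A *test* consists of $u_1,u_2,u_3\in U$ and relations $R\subseteq\Sigma_{u_1}\times\Sigma_{u_2}$ and $R'\subseteq\Sigma_{u_2}\times\Sigma_{u_3}$. A *chain* is a list of tests, with positive weights summing to 1, along which each of $u_1,u_2,u_3$ strictly increases. An *ordered test system* is a family of chains.

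Let $f_1,f_2,f_3$ be labelings of $U$ and put $\lambda_i=f_i(u_i)$. The test is *passed* if $(\lambda_1,\lambda_2)\in R$ and $(\lambda_2,\lambda_3)\in R'$. It is *half passed* if at least one of these holds, or if some $\lambda$ satisfies $(\lambda_1,\lambda)\in R$ and $(\lambda,\lambda_3)\in R'$.

The system is *satisfiable* if some $f_1,f_2,f_3$ pass all tests. It is *$\delta$-sound* if there is a distribution $\mu$ on its chains such that, for all $f_1,f_2,f_3$, the expected weight of the half passed tests is at most $\delta$.

**Lemma 2.3.** *For every fixed $\delta>0$, the free game can be turned in polynomial time into an ordered test system whose number of chains is bounded in terms of $\delta$ alone. The system is satisfiable for a yes-instance and $\delta$-sound for a no-instance.*

*Proof.* Consider the following projection game. Choose a constraint of Lemma 2.1 and one of its two ends uniformly. One player gets the constraint and names a satisfying pair of labels. The other gets the chosen variable and must name the same label for it. For a no-instance the value is at most $1-\xi\eta/(4d)$. Choose a constant $m$ for which the $m$-fold repetition then has value at most $\delta/3$.

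Order the constraints $(k,z)$ lexicographically. Let $U$ be the set of $m$-tuples of constraints, again ordered lexicographically, with the first player's answers as labels. Draw the second player's question $\mathbf z\in Z^m$. Then draw three questions $u_1,u_2,u_3$ for the first player, independently conditioned on $\mathbf z$. The relations $R$ and $R'$ require that the labels agree on $\mathbf z$.

The *type* of an outcome records, for each of its $3m$ constraints, the index $k$ and which end belongs to $\mathbf z$. There are at most $(4d)^{3m}$ types. For a fixed type each $u_i$ is a strictly increasing function of $\mathbf z$, since all $\varphi_k$ and $\varphi_k^{-1}$ are strictly increasing. Thus each type that occurs forms a chain, with the conditional probabilities as weights. Let $\mu$ be the distribution of the type.

A yes-instance gives a satisfiable system. If a test is half passed, then $f_i(u_i)$ and $f_j(u_j)$ agree on $\mathbf z$ for some $i<j$. For a no-instance each of these three events has probability at most $\delta/3$, because the second player can sample $u_j$ privately and answer according to $f_j(u_j)$. □

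**The Reduction Graph.** Given an ordered test system with $U=\{1,\dots,|U|\}$, we define acyclic graphs $H_h^+$ and $H_h^-$ with two terminals $\mathrm{lo}$ and $\mathrm{hi}$. A *route* is a path from $\mathrm{lo}$ to $\mathrm{hi}$ in $H_h^+$, or from $\mathrm{hi}$ to $\mathrm{lo}$ in $H_h^-$.

The graph $H_0^+$ is one arc, called its *key*. The graph $H_0^-$ is a path $\mathrm{hi},v,v',\mathrm{lo}$ with key $(v,v')$. For $h\ge1$ we use two kinds of *passes*. A pass has junction nodes $0,\dots,|U|$ and one copy of a smaller graph for every $u\in U$ and $\lambda\in\Sigma_u$.

* In a *rising* pass this is a copy of $H_{h-1}^+$. An entry arc leads from junction $u-1$ to its $\mathrm{lo}$, and an exit arc from its $\mathrm{hi}$ to junction $u$.
* In a *falling* pass it is a copy of $H_{h-1}^-$. An entry arc leads from junction $u$ to its $\mathrm{hi}$, and an exit arc from its $\mathrm{lo}$ to junction $u-1$.

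The graph $H_h^+$ is the series composition of a rising, a falling and a rising pass. The graph $H_h^-$ is the series composition of a falling, a rising and a falling pass. A route selects one copy for each $u$ in pass $i$, and so defines labelings $f_1,f_2,f_3$.

As in the recursive construction of [10], scenarios are tuples with one entry per level. For each $h$-tuple $S$ of chains we obtain a network $H_h^\pm(S)$ by assigning costs and adding *side arcs* of cost 0. All unspecified costs are 0.

For $h=0$ the key costs 1, and $H_0^-$ gets the side arcs $(\mathrm{lo},v)$ and $(v',\mathrm{hi})$.

For $S=(C,S')$, let the chain $C$ have tests $1,\dots,L$ with weights $w_1,\dots,w_L$. Put $g_0=\mathrm{lo}$ and $g_L=\mathrm{hi}$, and add new nodes $g_1,\dots,g_{L-1}$. The *copies of test $x$* are the copies at its element $u_i$ in pass $i$, for $i=1,2,3$. We treat them as follows.

1. Each copy becomes $H_{h-1}^\pm(S')$, with costs scaled by $w_x/3$.
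2. If pass $i$ is rising, the entry arc costs $(i-1)\theta w_x/3$ and the exit arc costs $(3-i)\theta w_x/3$.
3. Side arcs lead from $g_{x-1}$ to $\mathrm{lo}$ of each copy in pass 1, and from $\mathrm{hi}$ of each copy in pass 3 to $g_x$.
4. A side arc leads from $\mathrm{hi}$ of a copy in pass 1 to $\mathrm{lo}$ of a copy in pass 2 whenever their labels satisfy $R$. Passes 2 and 3 are joined in the same way according to $R'$.

All routes have the same costs $r_h^\pm$. We have $r_0^\pm=1$ and
$$r_h^+=\tfrac13(2r_{h-1}^++r_{h-1}^-+4\theta),\qquad r_h^-=\tfrac13(r_{h-1}^++2r_{h-1}^-+2\theta).$$
By induction $r_h^\pm=1+\theta\big(h\pm\frac12(1-3^{-h})\big)$. In particular, $r_h^+=1+\theta y_h$.

Let $p$ be a route or the empty set. Multiply the costs on $p$ by $a$ and all other costs by $b$. Write the resulting distance from $\mathrm{lo}$ to $\mathrm{hi}$ as $b-(b-a)\sigma$, and call $\sigma=\sigma(p,S)$ the *saving*. The saving of a copy refers to its unscaled costs and to the part of $p$ inside it. A *run* of test $x$ is a sequence of one, two or three of its copies, in consecutive passes and joined by side arcs.

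**Lemma 2.4.** *We have $\sigma\le1$, and $\sigma\le0$ if $p$ is empty. For $h\ge1$,*
$$\sigma(p,S)\le\sum_{x=1}^L\frac{w_x}3\ \max_{Q\text{ run of }x}\ \sum_{H\in Q}\sigma(H).\tag{1}$$

*Proof.* In each pass, identify with $g_x$ all junctions and copies lying between the copies of tests $x$ and $x+1$. Identify those below test 1 with $g_0$ and those above test $L$ with $g_L$. No distance increases. The network becomes a series of blocks, where block $x$ is attached only to $g_{x-1}$ and $g_x$.

A simple path from $g_{x-1}$ to $g_x$ in this block uses no entry or exit arc of a falling pass, because these arcs leave $g_x$ or enter $g_{x-1}$. So it crosses the copies of a run, each from $\mathrm{lo}$ to $\mathrm{hi}$. Suppose the run starts in pass $i$ and ends in pass $i'$. Since $a\theta=b$, entering has price at least $(i-1)bw_x/3$ and leaving has price at least $(3-i')bw_x/3$. Thus every omitted pass contributes at least $bw_x/3$, which proves (1).

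For $h=0$ the saving is 1 for a route and 0 for the empty set. The first two claims now follow from (1) by induction. □

**A Bounded Number of Scenarios.** We can now prove the main lower bound.

**Theorem 2.5.** *Assume ETH. For every $\gamma<\rho$ there is a constant $K$ such that the* Rent-RRSP *with at most $K$ scenarios has no polynomial $\gamma$-approximation algorithm. This holds for walks and for simple paths.*

*Proof.* Choose $h$ with $\rho_h=\rho$ and put $C^*=\alpha r_h^++a=1+\alpha\theta y_h$. Choose $\delta>0$ with $(\alpha+\beta)h\delta<(\rho-\gamma)C^*$. Take the system of Lemma 2.3, duplicating a chain if there is only one.

The instance consists of $H_h^+$ with $s=\mathrm{lo}$ and $t=\mathrm{hi}$, and has one scenario for each $h$-tuple $S$ of chains. Every scenario contributes its own new nodes and side arcs. In scenario $S$ the arcs of $H_h^+(S)$ have the costs defined above, and the side arcs of all other scenarios cost
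$$M=(\alpha r_h^++b)/\min\{\alpha,a\}.$$
Renting a side arc, or recovering along a side arc of another scenario, costs at least $\alpha r_h^++b$. This exceeds all bounds below. We may therefore restrict attention to routes, which are simple, and to recoveries inside $H_h^+(S)$.

*1. Observation:* For a yes-instance some route has total costs at most $C^*$.

*Proof:* Use labelings that pass all tests, at every level. By induction, in every scenario there is a recovery consisting of side arcs and of rented keys of total costs 1. △

*2. Observation:* For a no-instance every route has total costs at least $\rho C^*-(\alpha+\beta)h\delta$.

*Proof:* Draw the entries of $S$ independently from $\mu$. Call $\max\{0,\sigma-3^{-h}\}$ the *excess* of a route in $H_h^\pm$. We claim that its expectation is at most $h\delta$. This is clear for $h=0$.

For $h\ge1$, let $\varepsilon_{x,i}$ be the excess in the selected copy of test $x$ in pass $i$. If test $x$ is not half passed, each run contains at most one selected copy. Its maximum in (1) is then at most $3^{-(h-1)}+\sum_i\varepsilon_{x,i}$. For any other test the maximum is at most 3. Hence the excess is at most
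$$\sum_{x\text{ half passed}}w_x+\sum_x\frac{w_x}3\sum_{i=1}^3\varepsilon_{x,i}.$$
The first sum has expectation at most $\delta$. Since $S'$ is independent of $C$, the second has expectation at most $(h-1)\delta$. This proves the claim.

Thus some scenario has $\sigma\le3^{-h}+h\delta$. In this scenario the route pays at least
$$\alpha r_h^++b-(b-a)(3^{-h}+h\delta)=\rho C^*-(\alpha+\beta)h\delta.\qquad\triangle$$

The total costs of a given path can be computed in polynomial time. A $\gamma$-approximation would therefore separate the two cases and decide 3SAT in time $2^{\tilde O(\sqrt N)}$. □

**Two Scenarios.** At the price of a smaller gap, two chains are enough. The construction adapts Kannan's unraveling of graphs, as described in [7, Section 3].

**Theorem 2.6.** *The* Rent-RRSP *with two scenarios is strongly NP-hard. Under ETH it has no polynomial approximation scheme. Both statements hold for walks and for simple paths.*

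*Proof.* Start from constraints as in Lemma 2.1. Order $U=[2d]\times Z$ lexicographically, and give $(k,z)$ the labels of $z$. Both chains have uniform weights and one test for each middle element $u_2=(k,z)$.

* In the first chain $u_1=u_2=u_3$, and both relations are equality.
* In the second chain $u_1=(k+1,z)$ with $R$ equality, and $u_3=(k,\varphi_k(z))$ with $R'$ the constraint $(k,z)$.

If $u_1$ or $u_3$ is undefined, we use a new element with one label and the complete relation. We insert it into the order so that the chain stays increasing. Satisfiable constraints give a satisfiable system.

Suppose that $f_1,f_2,f_3$ fail at most $F$ tests in each chain. Call $z$ *spoiled* if a test with some middle element $(k,z)$ fails. There are at most $2F$ spoiled variables. For every other $z$ all labels $f_i(k,z)$ coincide, and these labels satisfy all constraints between unspoiled variables. So some labeling violates at most $8dF$ constraints. If every labeling violates at least $\nu$ constraints, then one chain always has failed tests of weight at least $\nu/(16d^2|Z|)$.

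Build the instance of Theorem 2.5 with $h=1$. It has two scenarios. A run of a failed test contains at most two selected copies. By (1), the optimum is at most $C^*$ in the satisfiable case and otherwise at least
$$C^*+\frac{(\alpha+\beta)\,\nu}{48d^2|Z|}.$$
With $\nu=\xi\eta|Z|$ this is a constant gap, which proves the second statement.

For the first statement, take an instance of 3-Coloring on the nodes $[n]$. Each player receives a node and names a color. The colors must be equal for equal nodes and different for adjacent nodes. Apply the construction of Lemma 2.1 with $d=1$ and $\psi_1(j)=j+1$. The constraints are satisfiable exactly if the graph is 3-colorable, so we may take $\nu=1$. This reduction is polynomial, and after scaling all costs are polynomially bounded integers. □

## 3. A Matching Approximation Algorithm

A dynamic program that builds the rented path from $s$ to $t$ can keep track of a recovery that switches only boundedly often between the finished and the unfinished part. We show that restricting the recovery in this way loses at most the factor $\rho$.

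**Flows in Permutations.** Let $\pi$ be an ordering of a finite nonempty set $X$ of integers. A *step* is a pair of consecutive entries, directed as in $\pi$. It is *admissible* if its first entry is smaller than some later entry of $\pi$. A *link* is any pair $(x,x')$ of elements with $x<x'$. It *covers* the real numbers strictly between $x$ and $x'$. The *width* of a multiset of pairs is the maximum, over all prefixes of $\pi$, of the number of pairs with exactly one end in the prefix.

We define the *greedy path* of $\pi$. Let $e_1=\min X$. Let $f_i$ be the largest entry at or after $e_i$ in $\pi$. If $f_i=\max X$, stop and put $r=i$. Otherwise let $e_{i+1}$ be the smallest element of $X$ above $f_i$. By construction,
$$\text{every entry at or after }e_i\text{ is smaller than }e_{i+1}.\tag{2}$$
Hence the segments $B_i$ of $\pi$ from $e_i$ to $f_i$ are disjoint and appear in the order $B_r,\dots,B_1$.

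The greedy path consists of the steps inside these segments and the links $(f_i,e_{i+1})$. It leads from $\min X$ to $\max X$, and its steps are admissible. Its links have width at most 2, cover disjoint intervals, and cover no element of $X$.

Put $T_j=(3^j-1)/2$, so that $T_{j+1}=3T_j+1$. Let $W_0=0$ and $W_{j+1}=5W_j+6T_j+2$.

**Lemma 3.1.** *For every $\pi$ and $j\ge0$ there is an integral flow of value $T_j$ from $\min X$ to $\max X$ along links and admissible steps such that*

1. *every step is used at most once;*
2. *counted with multiplicity, the links cover each real number at most $T_j$ times and each element of $X$ at most $T_j-j$ times;*
3. *the links have width at most $W_j$.*

*Proof.* For $j=0$ or $|X|=1$ take the empty flow. To pass from $j$ to $j+1$, we split $\pi$ along its greedy path.

For $1\le i<r$, let $C_i$ be the segment that starts just after $f_{i+1}$ and ends with $e_i$. Let $C_r$ be the prefix ending with $e_r$, and $C_0$ the possibly empty suffix after $f_1$. Form three sequences:

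* $\pi_1$ concatenates the $C_i$ with odd $i$, in the order of $\pi$;
* $\pi_2$ does the same for even $i$;
* $\pi_3$ concatenates $B_r,\dots,B_1$, each written backwards.

Every element of $X$ occurs in at least one of them.

In each sequence, a step between two of its segments starts at some $e_i$ with $i\ge2$. All later entries of that sequence lie at or after $e_{i-1}$ in $\pi$. By (2), such a step is not admissible. Consequently, the admissible steps of $\pi_1$ and $\pi_2$ are distinct admissible steps of $\pi$ outside the greedy path. The admissible steps of $\pi_3$ are reversals of steps of the greedy path.

Apply the induction hypothesis to each sequence. Extend its flow by $T_j$ links from $\min X$ to its minimum and $T_j$ links from its maximum to $\max X$, omitting links with equal ends. For an empty sequence use $T_j$ links $(\min X,\max X)$. Add the three flows and the greedy path, and cancel each reversed step against the greedy step it reverses. The result has value $3T_j+1$, uses only links and admissible steps of $\pi$, and satisfies 1.

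Each extended flow covers every real number at most $T_j$ times, and the elements of its own sequence at most $T_j-j$ times. With the greedy links, every real number is covered at most $3T_j+1$ times. Every element of $X$ is covered at most $3T_j-j=T_{j+1}-(j+1)$ times. This proves 2.

A prefix of $\pi$ induces prefixes of $\pi_1$ and $\pi_2$. In $\pi_3$ it induces a prefix together with at most one interval, that is, a symmetric difference of at most three prefixes. The inductive links therefore have width at most $5W_j$. The extensions add at most $6T_j$ and the greedy links at most 2. □

**Recoveries of Bounded Width.** Fix a walk $p$, a scenario $S$ and an optimal recovery $q$, which we may assume to be simple. The arcs of $q$ that lie on $p$ are its *keys*. Number them $1,\dots,n$ along $q$ and fix one traversal of each by $p$. Add dummy keys $0$ and $n+1$ of cost 0 at the start and the end of both paths. Let $k$ be the total costs of the keys, and put
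$$u=c^S(q)-k,\qquad g=c^S(p)-k.$$
Then $c_I^S(p)=ak+bu$.

Let $\pi$ be the order of the keys along $p$. The *length* of a step is $a$ times the costs of the part of $p$ strictly between its two keys. The length of a link is $b$ times the costs of the part of $q$ strictly between its two keys.

An *itinerary* $\tau$ is a simple path from $0$ to $n+1$ made of steps and links. We denote its length by $\ell(\tau)$. Its *price* is $\ell(\tau)$ plus $a$ times the costs of the keys it visits. Its width is taken with respect to $\pi$.

**Lemma 3.2.** *For every itinerary $\tau$ there is an itinerary of no larger width and of price at most $a\,c^S(q)+(1-1/\theta)\,\ell(\tau)$.*

*Proof.* List the keys of $\tau$ in reverse order and take the greedy path of this ordering. Its links $(f_i,e_{i+1})$ lead forward along $\tau$, and $e_1,\dots,e_r$ occur on $\tau$ in this order. Let $\kappa$ be the costs of all keys of $\tau$, let $\kappa'\le\kappa$ be the costs of $e_1,\dots,e_r$, and put $z=c^S(q)-\kappa$. We have three candidates.

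The first is $\tau$ itself, with price $P_0=\ell(\tau)+a\kappa$.

For the second, add the greedy path to $\tau$ and cancel opposite pairs. This gives a flow of value 2 that only moves forward along $\tau$, so it splits into two itineraries. A key other than 0 lies on both only if it is some $e_i$. The new links have total length at most $bz$. So one of the two itineraries has price at most
$$P_1=\tfrac12\big(\ell(\tau)+bz+a\kappa+a\kappa'\big).$$

The third uses only links and visits exactly the keys in $\{e_1,\dots,e_r,n+1\}$. Its price is
$$P_2=bz+b(\kappa-\kappa')+a\kappa'.$$

Each candidate visits a subsequence of the keys of $\tau$, so its width is at most that of $\tau$. Put $\lambda=a/b$. If $\lambda\le\frac12$, consider $(1-2\lambda)P_0+2\lambda P_1$. Otherwise consider $(2-2\lambda)P_1+(2\lambda-1)P_2$. In both convex combinations $\ell(\tau)$ has coefficient $1-\lambda$, and each of $z$, $\kappa'$ and $\kappa-\kappa'$ has coefficient at most $a$. □

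Fix $J\ge1$ with $(\alpha+\beta)/(1+\alpha\theta y_J)\le\rho-1$. This number depends only on $\alpha$ and $\beta$.

**Lemma 3.3.** *There is an itinerary of width at most $W_J+1$ whose price $P$ satisfies*
$$\alpha c^S(p)+P\le\rho\,\big(\alpha c^S(p)+c_I^S(p)\big).$$

*Proof.* The single link $(0,n+1)$ has price $c_I^S(p)+(\alpha+\beta)k$. This settles $k=0$. Otherwise put $y=g/(\theta k)$ and note that
$$\alpha c^S(p)+c_I^S(p)\ge k+\alpha g=k(1+\alpha\theta y).\tag{3}$$
If $y\ge y_J$, the single link suffices by the choice of $J$. So let $y_{j-1}\le y\le y_j$ with $1\le j\le J$.

Apply Lemma 3.1 to the reversal of $\pi$. Add one unit of flow along $\pi$ and cancel opposite steps. We get a flow of value $T_j+1$ from $0$ to $n+1$ that consists of links and of distinct steps of $\pi$. By property 2 its total length is at most $ag+b(T_j-j)k+bT_ju$. Hence it contains an itinerary $\tau$ of width at most $W_j+1$ with
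$$\ell(\tau)\le\frac{bk\,(y+T_j-j)}{T_j+1}+bu.$$
Since $(1-1/\theta)b=b-a=\alpha+\beta$, Lemma 3.2 yields an itinerary of price
$$P\le ak+bu+(\alpha+\beta)\,k\,\frac{y+T_j-j}{T_j+1}.$$
By (3), the relative loss is at most
$$\Phi(y)=\frac{(\alpha+\beta)(y+T_j-j)}{(T_j+1)(1+\alpha\theta y)}.$$
Direct substitution gives
$$\frac{y_h+T_j-j}{T_j+1}=1-3^{-h}\qquad\text{for }h\in\{j-1,j\}.$$
Thus $\Phi(y_{j-1})=\rho_{j-1}-1$ and $\Phi(y_j)=\rho_j-1$. As a quotient of affine functions, $\Phi$ is monotone on this interval. Therefore $\Phi(y)\le\rho-1$. □

**The Algorithm.** We search a state graph in the spirit of the token game of Feldman and Ruhl [8]. A state consists of a node $v$ and, for each scenario $S$, multisets $F_S$ and $B_S$ of nodes with $|F_S|+|B_S|\le W_J+3$. These record the unfinished forward and backward jumps of the recovery. Let $\operatorname{dist}_S$ denote the distance under $c^S$. There are four kinds of transitions.

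1. Insert $v$ into some $F_S$ or $B_S$, at no cost.
2. Delete a node $x$ from $F_S$, at cost $b\operatorname{dist}_S(x,v)$ in scenario $S$ only.
3. Delete a node $x$ from $B_S$, at cost $b\operatorname{dist}_S(v,x)$ in scenario $S$ only.
4. If $m_S:=1-|F_S|+|B_S|\ge0$ for all $S$, move along an arc $(v,v')$, at cost $(\alpha+a\,m_S)\,c^S_{(v,v')}$ in every scenario $S$.

Transitions of infinite cost are omitted.

**Algorithm 1** Bounded Width Recovery

> **Input:** An instance with at most $K$ scenarios, and $\varepsilon>0$.
> **Output:** An $(s,t)$-walk.
> **1. Step:** Build the state graph. Its source and sink are the states at $s$ and $t$ with all multisets empty.
> **2. Step:** Compute a $(1+\varepsilon/\rho)$-approximate robust shortest path between them, using [2].
> **3. Step:** Return the walk formed by its transitions of the fourth kind.

**Theorem 3.4.** *For every fixed $K$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns a walk of total costs at most $(\rho+\varepsilon)\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimum over all walks.*

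*Proof.* There are $|V|^{O(KW_J)}$ states, which gives the running time.

*1. Observation:* A source-sink path in the state graph costs at least $\alpha c^S(p)+c_I^S(p)$ in each scenario $S$, where $p$ is its walk.

*Proof:* Regard the successive node visits of $p$ as distinct positions. An insertion into $F_S$ and its deletion define a forward jump between positions. For $B_S$ they define a backward jump. Send one unit along each jump and $m_S$ units along each traversal. The net flow across every traversal is $m_S+|F_S|-|B_S|=1$. So this flow contains a path from the first position to the last. Replacing its jumps by shortest paths gives a recovery, and the transitions have paid for this recovery and for the rent. △

*2. Observation:* For every walk $p$, some source-sink path costs at most $\rho\,c(p)$ in every scenario.

*Proof:* For each $S$ take the itinerary of Lemma 3.3. Turn each link $(x,x')$ into a jump from the position after key $x$ to the position before key $x'$, and drop jumps between equal positions. A traversal that is not a key is spanned by at most $W_J+1$ jumps. A key is spanned by at most two more.

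Now follow $p$. At each position, first delete the jumps completed there and then insert the new ones. The size bound on the states is respected, and $m_S\in\{0,1\}$ tells whether the itinerary uses the current traversal. The costs in scenario $S$ are therefore at most $\alpha c^S(p)$ plus the price of the itinerary. △

The two observations and the guarantee of the second step prove the theorem. □

**Corollary 3.5.** *If the rented path must be simple, the factor $\rho\cdot\frac{1+\beta}{1+\alpha\beta}+\varepsilon$ can be achieved in polynomial time for every fixed number of scenarios. In particular, Theorem 2.5 is tight for simple paths when $\beta=0$.*

*Proof.* Delete cycles from the computed walk $p$ until a simple path $p'$ remains. Fix a scenario $S$, and let $C$ and $C'$ be the rent plus implementation costs of $p$ and $p'$. Take an optimal simple recovery for $p$, and let $Y$ be the costs of its arcs that lie on $p$ but not on $p'$. Then $c^S(p')\le c^S(p)-Y$ and $C\ge\alpha c^S(p)+aY$.

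Keeping this recovery gives $C'\le C+\beta Y$. Recovering along $p'$ itself gives $C'\le c^S(p)-Y\le(C-Y)/\alpha$. Adding the first bound to $\alpha\beta$ times the second yields $(1+\alpha\beta)C'\le(1+\beta)C$. Finally, the optimum over walks is at most the optimum over simple paths. □

## 4. Conclusions

With a bounded number of scenarios, the option to recover destroys the approximation scheme of the robust shortest path problem, assuming ETH. Under the same hypothesis the approximation threshold of the Rent-RRSP is exactly $\rho(\alpha,\beta)$ for walks, and for simple paths with $\beta=0$. Both bounds come from a ternary recursion: the reduction nests three passes at each level, and Lemma 3.1 splits every permutation into three parts.

Three questions remain open. We have not determined the threshold for simple paths with $\beta>0$. The number of scenarios in Theorem 2.5 grows as the factor approaches $\rho$, so the best factor for exactly two scenarios is unknown. Finally, an NP-hard version of Lemma 2.1 would allow ETH to be replaced by $\mathbf P\ne\mathbf{NP}$ throughout.
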